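# Optimal Convergence Rates for Truncated Partial Linearization in Pseudo-Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patriksson showed that partial linearization solves a pseudo-convex program over a compact convex set even if subproblem $l$ is truncated after an arbitrary number $k^{(l)}\ge1$ of steps. We show that this theorem admits no uniform rate, and give a modified algorithm whose rate is optimal for every truncation sequence. Let $D$ bound the diameter of the feasible set, let the objective be pseudo-convex with a $K$-Lipschitz gradient within distance $D$ of this set, and let the inner steps be at least as good as Frank-Wolfe steps. The best of $N$ iterates then has error $O(KD^2\delta_N)$, where $\delta_N\sum_{l\le N}\min\{1,\delta_Nk^{(l)}\}=1$. In high dimension, no deterministic method that uses a linear minimization oracle and evaluates the objective only at feasible points can do better. Such methods need order $\varepsilon^{-2}$ linear subproblems to reach error $\varepsilon$. If $K$ is known, and the objective keeps these properties and may be evaluated in a larger neighbourhood, we show that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffice.

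**Keywords:** *Mathematical Programming, Partial Linearization, Frank-Wolfe Algorithm, Complexity*

## 1 Introduction

In traffic assignment, a linear function is cheap to minimize over the feasible flows, since this only requires shortest routes. Nonlinear subproblems are much more expensive, and are often terminated after a few Frank-Wolfe steps. Patriksson [15, Theorem 3.3] justified this practice for the class of partial linearization algorithms. If the objective $T$ is pseudo-convex and continuously differentiable, and subproblem $l$ receives any finite number $k^{(l)}\ge1$ of iterations of a closed descent algorithm, then all accumulation points are optimal. He left open the rate of convergence and its dependence on the truncation strategy [15, Section 7]. A later analysis with finitely many inner iterations is found in [21].

For convex objectives, the cost of reaching error $\varepsilon$ is known to be of order $1/\varepsilon$ linear subproblems [8, 9, 10]. Frank-Wolfe rates beyond convexity have relied on additional quantitative assumptions, such as quasar-convexity [11] or a lower bound on the gradient norm [16].

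General quasi-convex objectives are treated by normalized gradient methods with exact projections [7, 14, 17]. For a $K$-Lipschitz gradient, a feasible set of diameter $D$ and a solution $x^*$, the bound of Nesterov [14] is of order $\|\nabla T(x^*)\|D/\sqrt N+KD^2/N$. The projections can be avoided by giving the normalized gradients to an online Frank-Wolfe method [1, 3, 6]. With $k$ linear subproblems per iteration, the optimal regret bound of [1] then yields an error of order

$$\|\nabla T(x^*)\|\,D\sqrt{\delta}+KD^2\delta,\qquad \delta=\max\{1/N,\ 1/\sqrt{Nk}\}.\tag{1.1}$$

This is the best dimension-free guarantee for truncated subproblems that we are able to derive from earlier work. Its first term dominates unless the constraints are irrelevant, and it corresponds to order $\varepsilon^{-4}$ linear subproblems.

In this paper we remove the first term of (1.1), for arbitrary truncation sequences and without knowledge of $K$ or $N$. We prove that the resulting bound is optimal among deterministic oracle methods with feasible evaluation points. We also show that, for smooth problems with known constants, infeasible evaluation points restore the complexity of the convex case up to a logarithm.

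Our algorithm differs from that of [15]. It has no line search in $T$, its subproblems have memory, and it uses a fixed strongly convex regularizing function. The guarantee concerns the best iterate. Some modification is unavoidable, since the original class has no uniform rate even in two variables.

The paper is arranged as follows. Section 2 gives the model and a basic inequality. Section 3 presents the algorithm and its rate, and Section 4 the lower bounds. Infeasible evaluation points are treated in Section 5, and Section 6 concludes.

## 2 The pseudo-convex model

We consider the problem

**[P]** $\qquad\displaystyle T^*=\min_{x\in X}T(x),$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most a known number $D>0$. Norms are Euclidean, and $x^*$ is a fixed solution. A *linear subproblem* asks for a minimizer of a given linear function over $X$.

Let $X_R$ be the set of points within distance $R>0$ of $X$. We assume that $T$ is continuously differentiable and pseudo-convex on an open convex set containing $X_R$, that is,

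$$T(z)<T(x)\ \Longrightarrow\ \nabla T(x)^{\mathrm T}(z-x)<0 .$$

In particular, the level sets of $T$ are convex. By compactness, any open set containing $X$ contains some $X_R$.

Smoothness is measured by

$$K(s)=\sup_{x\in X_R}\frac{\|\nabla T(x)-\nabla T(x^*)\|}{\max\{\|x-x^*\|,s\}},\qquad s>0 .$$

Continuity of $\nabla T$ gives $sK(s)\to0$ as $s\to0$. If $\nabla T$ is Hölder continuous on $X_R$ with exponent $\nu\in(0,1]$ and constant $H$, then $K(s)\le Hs^{\nu-1}$. Integration along a segment shows that, for every $L\ge K(s)$,

$$T(z)\le T^*+\nabla T(x^*)^{\mathrm T}(z-x^*)+\tfrac L2\left(\|z-x^*\|^2+s^2\right),\qquad z\in X_R.\tag{2.1}$$

Given $s>0$ and a positive $L\ge K(s)$, define

$$a=\nabla T(x^*)/L,\qquad \rho=\sqrt{\|a\|^2+s^2},\qquad m^*=a/\rho .$$

The following lemma says that the gradient direction at a poor point is more informative the further it lies from $m^*$.

**Lemma 2.1** *Let $x\in X_R$ satisfy $T(x)>T^*+Ls^2$, and let $u=\nabla T(x)/\|\nabla T(x)\|$. If $\rho\|u-m^*\|\le R$, then*

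$$u^{\mathrm T}(x-x^*)\ \ge\ \frac\rho2\|u-m^*\|^2+\frac{s^2}{2\rho}.\tag{2.2}$$

*If $x\in X$, $2s\le R\le D$ and $L\ge4DK(s)/R$, the condition $\rho\|u-m^*\|\le R$ always holds.*

**Proof** The gradient at $x$ is nonzero by pseudo-convexity. The point $z=x^*+\rho u-a$ belongs to $X_R$, and (2.1) gives

$$T(z)\le T^*+\tfrac L2\left(\|z-x^*+a\|^2-\|a\|^2+s^2\right)=T^*+Ls^2<T(x).$$

Hence $u^{\mathrm T}(x-x^*)>u^{\mathrm T}(z-x^*)=\rho(1-u^{\mathrm T}m^*)$. This is (2.2), because $1-\|m^*\|^2=s^2/\rho^2$.

For the last claim, put $b=\nabla T(x)/L$. Then $\|b-a\|\le DK(s)/L\le R/4$, and

$$\|\rho u-a\|\le\big|\rho-\|b\|\big|+\|b-a\|\le s+2\|b-a\|\le R.\qquad\square$$

## 3 A truncated partial linearization algorithm with memory

### 3.1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R$ be strongly convex with modulus 1, with a $\kappa$-Lipschitz gradient. An example is $\Phi(x)=\frac12\|x\|^2$, for which $\kappa=1$. Write

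$$B(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)^{\mathrm T}(x-y),\qquad\text{so that}\qquad \tfrac12\|x-y\|^2\le B(x,y)\le\tfrac\kappa2\|x-y\|^2 .$$

Let $u^{(l)}$ be the normalized gradient of $T$ at the iterate $x^{(l)}$. If the gradient vanishes, then $x^{(l)}$ is optimal and we stop. For a parameter $\beta>0$, let

$$t^{(l)}(x)=u^{(l)\mathrm T}(x-x^{(l)})+\beta B(x,x^{(l)}).$$

Up to a positive factor and an additive constant, this is the partial linearization of $T$ at $x^{(l)}$ defined by the function $\beta\|\nabla T(x^{(l)})\|\Phi$; see [12, 15]. Our subproblems are

**[SUB]** $\qquad\displaystyle\min_{x\in X}q(x),$

where $q$ is a convex combination of functions $t^{(l)}$ with a common $\beta$. Thus $q$ is $\beta\Phi$ plus an affine function.

Let $G(y)=\max_{z\in X}\nabla q(y)^{\mathrm T}(y-z)$ be the gap function of **[SUB]**. An inner algorithm is called *admissible* if each of its steps $y\mapsto y^+\in X$ satisfies

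$$q(y^+)\le q(y)-\theta G(y)+\tfrac12\theta^2\kappa\beta D^2,\qquad\forall\theta\in[0,1].\tag{3.1}$$

A Frank-Wolfe step with an exact line search in $q$ is admissible, and costs one linear subproblem. Any step that does at least as well, such as a step of simplicial decomposition, is also admissible. The algorithmic map need not be closed.

The iterations are grouped into *cycles*, during which $\beta$ and a second parameter $\delta$ are constant.

**Initialization (iteration 1).** Take $x^{(0)}\in X$, and let $x^{(1)}$ minimize $u^{(0)\mathrm T}x$ over $X$. Put $\beta=\|u^{(1)}-u^{(0)}\|/D$, $\delta=1/(8\kappa)$ and $y=x^{(1)}$. If $\beta=0$, then $x^{(1)}$ is optimal and we stop. Otherwise start a cycle.

**Start of a cycle.** If $x^{(i)}$ is the latest iterate, put $q=t^{(i)}$, formed with the current $\beta$, and put $\hat u=u^{(i)}$.

**Iteration $l\ge2$.**

1. Starting at $y$, take $k^{(l)}\ge1$ admissible steps on **[SUB]**, and let the final point be the new $y$. Let $x^{(l)}$ be the starting point of a step that reduced $q$ the least. Evaluate $T$ and $\nabla T$ at $x^{(l)}$.
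2. Put $w^{(l)}=0$ in the first iteration of a cycle, and $w^{(l)}=\min\{1,\delta k^{(l)}\}$ otherwise. Replace $q$ by $(1-w^{(l)})q+w^{(l)}t^{(l)}$.
3. With $J$ the set of iterations of the current cycle so far, define
$$W_J=\sum_{i\in J}w^{(i)},\qquad V_J(m)=\|\hat u-m\|^2+\sum_{i\in J}w^{(i)}\|u^{(i)}-m\|^2 .$$
If $\min_mV_J(m)>\beta^2D^2$, double $\beta$ and start a new cycle. Otherwise, if $W_J\ge1/\delta$, halve $\delta$ and start a new cycle.

Step 2 replaces a share of the subproblem that is proportional to the work spent on it. The minimum in Step 3 is a weighted variance, which can be updated recursively. The numbers $k^{(l)}$ may be fixed in advance or produced by a stopping test.

Given $k^{(1)},\dots,k^{(N)}\ge1$, we define $\delta_N$ as the unique positive solution of

$$\delta_N\sum_{l=1}^N\min\{1,\delta_Nk^{(l)}\}=1.\tag{3.2}$$

Always $1/N\le\delta_N\le1/\sqrt N$. If $k^{(l)}\equiv k$, then $\delta_N=\max\{1/N,1/\sqrt{Nk}\}$.

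### 3.2 The rate of convergence

We first bound the progress within one cycle. Bounds in terms of the variance of the cost vectors were introduced by Hazan and Kale [5] for online optimization with exact subproblems. The point of the lemma is that such a bound survives arbitrary truncation.

**Lemma 3.1** *For every initial segment $J$ of a cycle and every $m\in\mathbb R^n$,*

$$\sum_{l\in J}w^{(l)}u^{(l)\mathrm T}(x^{(l)}-x^*)\le\frac{V_J(m)}\beta+11\kappa^2\beta D^2.$$

**Proof** Define the nonnegative quantities

$$E(q)=\max_{z\in\mathbb R^n}\left\{q(x^*)-q(z)-m^{\mathrm T}(x^*-z)\right\},\qquad h(y,q)=q(y)-\min_Xq,$$

and let $\Psi=E+h/(4\kappa)$. For any $x$, with $p=\nabla q(x)$, we have $q(z)=q(x)+p^{\mathrm T}(z-x)+\beta B(z,x)$. Therefore

$$\frac{\|p-m\|^2}{2\kappa\beta}\le E(q)-(p-m)^{\mathrm T}(x^*-x)-\beta B(x^*,x)\le\frac{\|p-m\|^2}{2\beta}.\tag{3.3}$$

Consider an iteration that is not the first of its cycle, and drop the index $l$. Let $y_0$ and $y_k$ be the first and last inner points, $q^+=(1-w)q+wt$, $p=\nabla q(x)$ and $G=G(x)$. We estimate three changes.

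*The change in $E$.* The function $E$ is convex in $q$. Applying (3.3) at $x$ to both $t$ and $q$, and using $p^{\mathrm T}(x-x^*)\le G$, we obtain

$$E(q^+)-E(q)\le w\left[-u^{\mathrm T}(x-x^*)+G+\frac{\|u-m\|^2}{2\beta}-\frac{\|p-m\|^2}{2\kappa\beta}\right].\tag{3.4}$$

*The effect of Step 1 on $h$.* Each of the $k\ge w/\delta$ inner steps reduces $q$ at least as much as the step from $x$, and that reduction is nonnegative. By (3.1) with $\theta=8\kappa\delta\le1$,

$$\frac{h(y_k,q)-h(y_0,q)}{4\kappa}\le w\left[-2G+8\kappa^2\delta\beta D^2\right].\tag{3.5}$$

*The effect of Step 2 on $h$.* The function $q^+-q$ is affine with gradient $wd$, where $d=u-p$. If $\bar z$ solves **[SUB]**, then $q(z)-q(\bar z)\ge\frac\beta2\|z-\bar z\|^2$ on $X$. Also $h(y_k,q)\le h(x,q)\le G$, so that $\|y_k-\bar z\|\le\sqrt{2G/\beta}$. It follows that

$$\begin{aligned}h(y_k,q^+)-h(y_k,q)&\le w\|d\|\,\|y_k-\bar z\|+\max_{z}\left\{w\|d\|\,\|z-\bar z\|-\tfrac\beta2\|z-\bar z\|^2\right\}\\&\le w\|d\|\sqrt{2G/\beta}+\frac{w^2\|d\|^2}{2\beta}\ \le\ w\left[4\kappa G+\frac{\|d\|^2}\beta\right],\end{aligned}$$

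where we used $\|d\|\sqrt{2G/\beta}\le4\kappa G+\|d\|^2/(8\kappa\beta)$. Since $\|d\|^2\le2\|u-m\|^2+2\|p-m\|^2$,

$$\frac{h(y_k,q^+)-h(y_k,q)}{4\kappa}\le w\left[G+\frac{\|u-m\|^2+\|p-m\|^2}{2\kappa\beta}\right].\tag{3.6}$$

When (3.4)–(3.6) are added, the terms in $G$ and $p$ cancel:

$$w\,u^{\mathrm T}(x-x^*)\le\Psi(y_0,q)-\Psi(y_k,q^+)+\frac w\beta\|u-m\|^2+8\kappa^2w\delta\beta D^2.\tag{3.7}$$

The first iteration of the cycle leaves $q$ unchanged. After it, (3.1) with $\theta=1$ gives $h\le\kappa\beta D^2/2$. By (3.3) at the point where the cycle started,

$$E\le D\|\hat u-m\|+\frac{\kappa\beta D^2}2+\frac{\|\hat u-m\|^2}{2\beta}\le\frac{\|\hat u-m\|^2}\beta+\kappa\beta D^2 .$$

We now sum (3.7) over the remaining iterations in $J$. The lemma follows from $\delta W_J\le1+\delta\le9/8$ and $\kappa+\frac18+9\kappa^2\le11\kappa^2$. $\square$

**Theorem 3.1** *Assume that $T$ is as in Section 2, with $0<R\le D$, and that the inner algorithm is admissible. Let $k^{(l)}\ge1$ be arbitrary, and put $s_N=104\,\kappa^2D\sqrt{\delta_N}$. Whenever $s_N\le R/2$,*

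$$\min_{l\le N}T(x^{(l)})-T^*\le\frac{4D}R\,K(s_N)\,s_N^2 .$$

*In particular, every accumulation point of the sequence of best iterates solves* **[P]**.

**Proof** Write $s=s_N$, and suppose that the bound fails. Then there is a positive $L\ge4DK(s)/R$ such that $T(x^{(l)})>T^*+Ls^2$ for all $l\le N$. By Lemma 2.1, all these iterates satisfy (2.2) and $\|u^{(l)}-m^*\|\le D/\rho$. Put

$$\sigma=s^2/D^2,\qquad \Lambda=2160\,\kappa^4/\sigma .$$

Only the first $N$ iterations are considered below.

*Bounds on $\beta$.* Since $u^{(0)\mathrm T}(x^{(1)}-x^*)\le0$, the initial value of $\beta$ satisfies

$$\frac{s^2}{2\rho}\le(u^{(1)}-u^{(0)})^{\mathrm T}(x^{(1)}-x^*)\le\beta D^2\le\frac{2D^2}\rho .$$

Consider a cycle with $\beta\rho\ge45\kappa^2$, and let $V=V_J(m^*)$. Lemma 3.1 and (2.2) give

$$\frac\rho2\left(V-\frac{D^2}{\rho^2}\right)\le\frac V\beta+11\kappa^2\beta D^2\le\frac{\rho V}4+11\kappa^2\beta D^2 .$$

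Hence $V\le2D^2/\rho^2+44\kappa^2\beta D^2/\rho\le\beta^2D^2$, so this cycle cannot double $\beta$. Consequently, at all times,

$$\sigma/2\le\beta\rho\le90\kappa^2.\tag{3.8}$$

*A bound on $\delta$.* If $\min_mV_J(m)\le\beta^2D^2$, then Lemma 3.1 and (2.2) give $W_Js^2/(2\rho)\le12\kappa^2\beta D^2$. Thus

$$W_J\le24\kappa^2\beta\rho/\sigma\le\Lambda.\tag{3.9}$$

So $\delta$ is halved only when $1/\delta\le\Lambda$. As $8\kappa\le\Lambda$, we always have $\delta\ge1/(2\Lambda)$.

*Counting the iterations.* Let $c_l=\min\{1,k^{(l)}/(2\Lambda)\}$. Except in iteration 1 and in the first iteration of each cycle, $c_l\le w^{(l)}$.

A cycle that ends by halving $\delta$ contributes at most $1/\delta+2\le5/(4\delta)$ to $\sum c_l$. The numbers $1/\delta$ of these cycles are distinct terms of a geometric sequence with ratio 2, and are at most $\Lambda$. Their total contribution is therefore at most $5\Lambda/2$.

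Any other cycle either ends by doubling $\beta$ or is unfinished. If its last iteration is removed, (3.9) applies to what remains. By (3.8), the cycle contributes at most

$$2+24\kappa^2\beta\rho/\sigma\le28\kappa^2\beta\rho/\sigma .$$

These cycles have distinct values of $\beta$, so their total contribution is at most $28\kappa^2\cdot180\kappa^2/\sigma=7\Lambda/3$.

We conclude that $\sum_{l\le N}c_l\le1+29\Lambda/6<5\Lambda$. But $1/(5\Lambda)=\sigma/(10800\kappa^4)>\delta_N$, since $104^2=10816$. Hence

$$1=\delta_N\sum_{l\le N}\min\{1,\delta_Nk^{(l)}\}\le\frac1{5\Lambda}\sum_{l\le N}c_l<1,$$

a contradiction. The last statement follows from $\delta_N\le1/\sqrt N$ and $sK(s)\to0$. $\square$

**Corollary 3.1** *If $R=D$ and $\nabla T$ is Hölder continuous on $X_D$ with exponent $\nu$ and constant $H$, then for all $N\ge1$,*

$$\min_{l\le N}T(x^{(l)})-T^*\le8Hs_N^{1+\nu}=O\!\left(\kappa^{2+2\nu}HD^{1+\nu}\delta_N^{(1+\nu)/2}\right).$$

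**Proof** For $s_N\le D/2$ this follows from Theorem 3.1. For $s_N>D/2$ it suffices to note that

$$T(x^{(1)})-T^*\le\left(\nabla T(x^*)-\nabla T(x^{(0)})\right)^{\mathrm T}(x^{(1)}-x^*)+HD^{1+\nu}\le2HD^{1+\nu}.\qquad\square$$

For a $K$-Lipschitz gradient and fixed $\kappa$, one Frank-Wolfe step per subproblem thus gives the error $O(KD^2/\sqrt N)$, where (1.1) gives order $N^{-1/4}$. The choice $k^{(l)}=l$ gives $\delta_N\le2/N$. It reaches error $\varepsilon$ with $O(KD^2/\varepsilon)$ gradients and $O((KD^2/\varepsilon)^2)$ linear subproblems. The algorithm uses none of $H$, $\nu$, $R$, $N$ and $T^*$.

## 4 Lower bounds for feasible algorithms

### 4.1 A class of test functions

A smooth pseudo-convex function can be nearly constant in a region where its level sets have nearly sharp corners. The next lemma produces such functions.

For $\mu>0$ and a vector $t=(t_i)$, let

$$S(t)=\max\left\{\pi^{\mathrm T}t+\tfrac\mu2(1-\|\pi\|^2):\ \pi\ge0,\ \textstyle\sum_i\pi_i=1\right\}.$$

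This function is convex and nondecreasing, has a Lipschitz gradient, and satisfies $S(t)\ge\max_it_i$. The maximizer has the form $\pi_i=\max\{t_i-\tau,0\}/\mu$, with $\tau\ge\max_jt_j-\mu$. Hence any argument with $t_i\le\max_jt_j-\mu$ may be deleted without changing $S$. For a single argument, $S(t)=t$.

**Lemma 4.1** *Let $Y$ be compact and convex, $x^*\in Y$ and $r,\mu>0$. Let $f_1,\dots,f_P$ be twice continuously differentiable convex functions on $\mathbb R^n$, with $f_j(x)\le-\mu$ whenever $\|x-x^*\|\le r$. Then there are $\eta>0$ and a continuously differentiable pseudo-convex function $T$ on $\mathbb R^n$, with minimum $T(x^*)=0$, such that:*

*(i) on $Y$, $\|\nabla T\|\le2/r$, and $\nabla T$ is Hölder continuous with constant $5/r^{1+\nu}$ for every $\nu\in(0,1]$;*

*(ii) $T=\frac12+\eta S(f_1,\dots,f_P)\ge\frac12$ near every point of $Y$ at which $\max_jf_j>2\mu$.*

**Proof** Let $f_0(x)=\alpha\|x-x^*\|^2/r^2$, with $\alpha>0$ so small that $f_0\le\mu$ on $Y$, and put $f=S(f_0,\dots,f_P)$. Let $\chi(t)=t-t^2/2$ for $t\le1$ and $\chi(t)=\frac12$ for $t\ge1$. Define

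$$T=\chi(f/\alpha)+\eta f .$$

This is the composition of the convex function $f$ with a function whose derivative is positive, so $T$ is pseudo-convex.

In the ball $\|x-x^*\|\le r$ we have $f=f_0$, and outside it $f\ge f_0>\alpha$. Therefore $\chi(f/\alpha)=\chi(\|x-x^*\|^2/r^2)$ everywhere. The gradient of this term has norm at most $1/r$ and Lipschitz constant $4/r^2$.

For small $\eta$, the gradient of $T$ thus has norm at most $2/r$ and Lipschitz constant $5/r^2$ on $Y$. These two bounds imply (i). Near a point as in (ii), we are outside the ball and the argument $f_0$ may be deleted. $\square$

The choice $\Phi\equiv0$ in [15, Theorem 3.3] gives the Frank-Wolfe algorithm with exact line search. The following example therefore shows that no uniform rate can be added to that theorem.

**Proposition 4.1** *Let $X=[-1,1]\times[0,1]$. For every $N$ there are a starting point and a pseudo-convex $T$, with a $320$-Lipschitz gradient on $X_D$, for which the Frank-Wolfe algorithm with exact line search has $T(x^{(N)})-T^*\ge\frac12$.*

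**Proof** Apply Lemma 4.1 with $Y=X_D$, $x^*=(0,1)$, $r=\frac18$, $\mu=\frac1{16}$ and

$$f_1(x)=2\sqrt{x_1^2+\zeta^2}-x_2+\tfrac12,\qquad\zeta=\frac1{32N}.$$

Then $T=\frac12+\eta f_1\ge\frac12$ near each point of $X$ with $x_2\le\frac14$. Start at $(\zeta,0)$.

Suppose that an iterate has $0<x_1\le\zeta$ and $x_2\le\frac1{16}$; the case $-\zeta\le x_1<0$ is symmetric. The linear subproblem returns $(-1,1)$. On the segment towards this vertex, $f_1$ is stationary where the first coordinate $z$ satisfies

$$\frac z{\sqrt{z^2+\zeta^2}}=-\frac{1-x_2}{2(1+x_1)}.$$

Thus $-\zeta\le z<0$, the step length is at most $2\zeta$, and $x_2$ grows by at most $2\zeta$. This point is a strict local minimum of $T$ on the segment, and hence its unique minimum. By induction, $x_2\le2\zeta N=\frac1{16}$ after $N$ iterations. $\square$

### 4.2 The cost of truncation

A *feasible oracle method* is a deterministic method which is given $x^{(0)}\in X$ and the constants of the problem class, and which learns about $X$ only by solving linear subproblems. It solves at most $k^{(l)}$ of them in iteration $l$.

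Let $\mathcal H$ be the convex hull of $x^{(0)}$ and the solutions returned so far. At the start, and after each iteration, the method is told the germ of $T$ at *every* point of $\mathcal H$. Its output must lie in $\mathcal H$.

A method that is guaranteed to use only feasible points cannot leave $\mathcal H$, since $X=\mathcal H$ is consistent with all the answers [1, 18]. The model allows line searches in $\mathcal H$, higher derivatives and simplicial decomposition. It includes the algorithm of Section 3 with Frank-Wolfe steps.

**Theorem 4.1** *Fix $k^{(1)},\dots,k^{(N)}\ge1$, $\nu\in(0,1]$ and $H,D,R>0$. Let $M=\lceil1/\delta_N\rceil$ and $n\ge2M(M+1)+\sum_lk^{(l)}$. For every feasible oracle method there are a polytope $X\subset\mathbb R^n$ of diameter at most $D$, a starting point, an exact solver for the linear subproblems, and a pseudo-convex $T$ whose gradient is $(\nu,H)$-Hölder continuous on $X_R$, such that the output $x$ after $N$ iterations satisfies*

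$$T(x)-T^*\ge\tfrac1{960}HD^{1+\nu}\delta_N^{(1+\nu)/2}.$$

*For $\nu=1$, the instance also has $\|\nabla T\|\le HD$ on $X$.*

**Proof** By scaling $x$ and $T$, we may assume that $D=\sqrt3$ and $H=5(16M)^{(1+\nu)/2}$.

*The instance.* Take orthonormal vectors $e_{ji}$, for $1\le j\le M+1$ and $1\le i\le2M$. We call $(e_{ji})_i$ frame $j$, and let $\Pi_j$ be the orthogonal projection onto its span. Put

$$b_0=0,\qquad v_{ji}=b_{j-1}+e_{ji},\qquad b_j=\frac1{2M}\sum_iv_{ji}.$$

Let $X$ be the convex hull of $x^{(0)}=0$ and all the $v_{ji}$, and let $x^*=b_{M+1}\in X$. These generating points have squared norms at most $3/2$ and nonnegative inner products, so the diameter is at most $\sqrt3$. The solver returns the first minimizer in the list $0,v_{11},v_{12},\dots$, which is ordered by frames.

Apply Lemma 4.1 with $Y=X_R$, $r^2=1/(16M)$, $\mu=4^{-M-1}/8$ and

$$f_j(x)=4^{-j}\left(8M\|\Pi_j(x-x^*)\|^2-1\right),\qquad 1\le j\le M+1.$$

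The Hölder constant is $H$, and for $\nu=1$ we have $2/r\le HD$. All choices of frames give congruent configurations, so the constants $\alpha$ and $\eta$ can be fixed in advance.

Say that $x\in X$ has *type* $j$ if $\Pi_ix=0$ for all $i>j$, and $x$ has at most $M$ nonzero coordinates in frame $j$. Every coordinate of $x^*$ in every frame equals $1/(2M)$. At a point of type $j$, therefore,

$$f_j(x)\ge4^{-j}>2\mu,\qquad f_i(x)=3\cdot4^{-i}<f_j(x)-\mu\quad(i>j).$$

Hence $T(x)\ge\frac12$, and $T=\frac12+\eta S(f_1,\dots,f_j)$ near $x$. This germ depends only on frames $1,\dots,j$.

*The choice of frames.* Divide the iterations into consecutive blocks, closing a block as soon as the sum of its $k^{(l)}$ reaches $M$. Each closed block contributes at least 1 to $\sum_l\min\{1,k^{(l)}/M\}$. This sum is at most $1/\delta_N\le M$, so at most $M$ blocks are closed.

Fix frame 1 at the start. Fix frame $j+1$ when block $j$ closes, after its last linear subproblem and before $T$ is inspected. Fix any remaining frames at the end. Each new frame is chosen orthogonal to the earlier frames and to all cost vectors used so far, which the dimension permits.

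A cost vector used in block $j$ takes the same value at every vertex of a later frame as at $b_j$. Since $b_j$ is the mean of the $v_{ji}$, the first minimizer is $0$ or belongs to one of the frames $1,\dots,j$. It can thus be returned before the later frames are chosen.

Whenever $T$ is inspected, and $j$ is the last frame fixed, fewer than $M$ vertices $v_{ji}$ have been returned. All points of $\mathcal H$ then have type $j$, so this answer is also independent of the later frames.

The completed instance reproduces the whole run, and the output has error at least $\frac12$. Finally, $M\le2/\delta_N$ gives $HD^{1+\nu}=5(48M)^{(1+\nu)/2}\le480\,\delta_N^{-(1+\nu)/2}$. $\square$

Thus, for fixed $\kappa$, Corollary 3.1 is optimal up to a constant factor, for every truncation sequence and every $\nu$. Taking $k^{(l)}\equiv1$ and $\nu=1$ shows that at least $(KD^2/(960\varepsilon))^2$ linear subproblems are needed for a $K$-Lipschitz gradient, however often $T$ is evaluated in $\mathcal H$.

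The proof uses the resisting oracle of [13] and the sparsity argument of [8, 9]. The idea of charging for sparsity again in each phase is used by Aggarwal [1] for online optimization; related lower bounds are given in [18, 20]. Those results need losses that change over time. Here one smooth objective is enough.

## 5 Truncation from outside the feasible set

We now show that the quadratic cost is caused by the feasibility of the evaluation points. In this section $X$ is replaced, in each subproblem, by one supporting half-space, in the manner of the relaxed projection method [2]. Infeasible evaluation points have been used for nonsmooth convex problems in [19].

We assume that Section 2 holds with $R=5D$, that $\nabla T$ is $K$-Lipschitz on $X_{5D}$, and that $\|\nabla T\|\le KD$ on $X$, where $K$ is known. The last condition can be arranged by increasing $K$. A point $x^{(0)}\in X$ is given.

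The main procedure, SEARCH$(\tau,r)$, takes a target value $\tau$ and a radius $0<r\le D/10$. For a unit vector $\lambda$, define the thickened half-ball

$$C(\lambda)=\{e+e':\ \lambda^{\mathrm T}e\le0,\ \|e\|\le r,\ \|e'\|\le r^2/D\}.$$

For a unit vector $\xi$,

$$\max_{e\in C(\lambda)}\xi^{\mathrm T}e=r\operatorname{dist}(\xi,\mathbb R_+\lambda)+r^2/D.\tag{5.1}$$

The procedure keeps a point $c$ and a step length $\gamma$, initially $c=x^{(0)}$ and $\gamma=D$. It works in rounds $t=0,1,\dots$, starting from any unit vector $\lambda_0$. Put $\omega=r/(10D)$ and $\Delta_t=\sqrt2\,(1-\omega^2)^{(t-1)/2}$.

**Round $t$.**

1. Let $v_t$ minimize $\lambda_t^{\mathrm T}x$ over $X$.
2. Let $y$ be the projection of $c$ onto the half-space $\{x:\lambda_t^{\mathrm T}(x-v_t)\ge0\}$, which contains $X$. Let $e$ maximize $\nabla T(y)^{\mathrm T}e$ over $C(\lambda_t)$. If $T(y+e)\le\tau$, *accept* $y_t=y$ and go to Step 4.
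3. Otherwise *reject* $y$. If $\nabla T(y+e)=0$, report failure. Let $u$ be the normalized gradient at $y+e$, and put $c=y-\gamma u$. If $\|c-x^{(0)}\|>4D$, or if the current $\gamma$ has seen more than $2D^2/r^2$ rejections, halve $\gamma$ and reset $c=x^{(0)}$. Report failure if $\gamma<r$; otherwise return to Step 2.
4. Put $d_t=v_t-y_t$ and $d_t^\perp=d_t-(\lambda_t^{\mathrm T}d_t)\lambda_t$. For $t=0$, return $v_0$ if $d_0=0$, and otherwise put $\lambda_1=d_0/\|d_0\|$. For $t\ge1$, let $\lambda_{t+1}$ be the normalization of $\lambda_t+\frac{\omega\Delta_t}{5D}d_t^\perp$.

After the first round $t\ge1$ with $5D\Delta_t\le r^2/D$, the procedure returns a point of

$$\operatorname{conv}\{v_0,\dots,v_t\}\ \cap\ \operatorname{conv}\bigcup_{i\le t}\left(y_i+C(\lambda_i)\right).\tag{5.2}$$

Finding this point is a convex problem in known data. It needs no further evaluations of $T$ and no linear subproblems over $X$. The geometric step lengths in Step 4 are those of Goffin [4].

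**Lemma 5.1** *SEARCH$(\tau,r)$ uses $O((D/r)^2\log(D/r))$ linear subproblems and evaluations of $T$ and $\nabla T$, all evaluations being in $X_{5D}$. If it reports failure, then $\tau<T^*+25Kr^2$. Otherwise it returns a point $x\in X$ with $T(x)\le\tau+4Kr^2$.*

**Proof** The counts follow from the stopping rules. The half-space in Step 2 contains $x^{(0)}$, so $\|y-x^{(0)}\|\le\|c-x^{(0)}\|\le4D$. Hence $y+C(\lambda_t)\subset X_{5D}$ and $\|d_t\|\le5D$. Also $\lambda_t^{\mathrm T}d_t\le0$.

*Failure.* Suppose that $\tau\ge T^*+25Kr^2$. Use Lemma 2.1 with $L=K$ and $s=5r$. Then $\|a\|\le D$ and $5r\le\rho\le2D$, so the lemma applies at every point $y+e$ of Step 3. In particular, the gradient there is nonzero.

One of the values $D,D/2,\dots$ lies in $(\rho/4,\rho/2]$, and this value exceeds $r$. We show that it is never abandoned as the value of $\gamma$.

Put $c^*=x^*-\gamma m^*$. At a rejection, let $p=y-c$. Then $p\in\mathbb R_+\lambda_t$, and $p^{\mathrm T}(y-x^*)\le0$ by the projection property. Write $A_1=\|p-\gamma m^*\|$ and $A_2=\gamma\|u-m^*\|$. By (5.1) and (2.2), respectively,

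$$\gamma u^{\mathrm T}e\le r\|\gamma u-p\|+r^2\le r(A_1+A_2)+r^2,\qquad\gamma u^{\mathrm T}(y+e-x^*)\ge A_2^2+3r^2 .$$

The new point $c^+=y-\gamma u$ therefore satisfies

$$\begin{aligned}\tfrac12\|c^+-c^*\|^2-\tfrac12\|c-c^*\|^2&=-(\gamma u-p)^{\mathrm T}(y-x^*)+\tfrac12A_2^2-\tfrac12A_1^2\\&\le-2r^2+r(A_1+A_2)-\tfrac12A_1^2-\tfrac12A_2^2\ \le\ -r^2 .\end{aligned}$$

Since $\|x^{(0)}-c^*\|\le2D$, there are at most $2D^2/r^2$ rejections with this $\gamma$, and $c$ stays within $4D$ of $x^{(0)}$. So the procedure does not fail.

*The value of the output.* If $y$ is accepted and $e'\in C(\lambda_t)$, then $\|e\|,\|e'\|\le2r$ and

$$T(y+e')\le T(y)+\nabla T(y)^{\mathrm T}e+2Kr^2\le T(y+e)+4Kr^2\le\tau+4Kr^2 .$$

Level sets are convex, so this bound holds on the second set in (5.2). The first set lies in $X$. The case $d_0=0$ is covered by $e'=0$.

*Existence of the output.* Suppose that (5.2) is empty. By strict separation and (5.1), there is a unit vector $\xi$ such that, in every round,

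$$\xi^{\mathrm T}d_t>r\operatorname{dist}(\xi,\mathbb R_+\lambda_t)+r^2/D .$$

We claim that $\ell_t=\|\xi-\lambda_t\|\le\Delta_t$ for all $t\ge1$. This holds for $t=1$, because $\xi^{\mathrm T}d_0>0$.

If it holds for $t$, then $\xi^{\mathrm T}\lambda_t\ge0$ and $\operatorname{dist}(\xi,\mathbb R_+\lambda_t)\ge\ell_t/2$. Using $\lambda_t^{\mathrm T}d_t\le0$, we get

$$(\xi-\lambda_t)^{\mathrm T}d_t^\perp\ge\xi^{\mathrm T}d_t>r\ell_t/2+r^2/D.\tag{5.3}$$

The vector normalized in Step 4 has norm at least 1, so its normalization is its projection onto the unit ball. Consequently

$$\ell_{t+1}^2\le\ell_t^2-2\omega^2\Delta_t\ell_t+\omega^2\Delta_t^2\le(1-\omega^2)\Delta_t^2 .$$

The last inequality holds because the middle expression is convex in $\ell_t$, and obeys the bound at $\ell_t=0$ and at $\ell_t=\Delta_t$. This proves the claim.

In the final round, (5.3) now gives $r^2/D<5D\Delta_t$, which contradicts the stopping rule. $\square$

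**Theorem 5.1** *Under the assumptions of this section, and for $0<\varepsilon\le KD^2/2$, a point $x\in X$ with $T(x)-T^*\le\varepsilon$ can be found deterministically with*

$$O\!\left(\frac{KD^2}\varepsilon\log\frac{KD^2}\varepsilon\right)$$

*linear subproblems and evaluations of $T$ and $\nabla T$ in $X_{5D}$.*

**Proof** We maintain a point $x\in X$ and a bound $\bar\varepsilon\ge T(x)-T^*$, starting with $x^{(0)}$ and $KD^2$. Call SEARCH with $\tau=T(x)-\bar\varepsilon/2$ and $r^2=\bar\varepsilon/(100K)$.

If the call fails, then $T(x)-T^*<3\bar\varepsilon/4$. If it succeeds, the returned point has error at most $\bar\varepsilon/2+\bar\varepsilon/25$, and it replaces $x$. In both cases $\bar\varepsilon$ may be replaced by $3\bar\varepsilon/4$. We stop when $\bar\varepsilon\le\varepsilon$, and sum the geometrically increasing costs given by Lemma 5.1. $\square$

In high dimension, order $KD^2/\varepsilon$ linear subproblems are needed even for a known convex quadratic [8, 9]. The count in Theorem 5.1 is thus optimal up to the logarithm. Note also that the instances of Theorem 4.1, with $\nu=1$, $H=K$ and $R=5D$, satisfy the assumptions of this section. The two theorems therefore separate feasible from infeasible evaluation on the same class of problems.

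## 6 Conclusions and further research

For pseudo-convex programs with Hölder continuous gradients, the dimension-free effect of a truncation strategy on deterministic feasible oracle methods is described by the single number $\delta_N$ in (3.2). A partial linearization algorithm with memory attains the corresponding bound without knowing the smoothness of the objective. For Lipschitz gradients, such methods need the square of the number of linear subproblems required in the convex case. With known constants, evaluations outside the feasible set remove this loss up to a logarithm.

Several questions remain. The lower bound does not cover randomized methods, nor methods that use an explicit description of the network. We do not know whether the logarithm in Theorem 5.1 is necessary, or how small the neighbourhood used there can be made. The numerical constants have not been optimized, and the algorithms have not been tested on traffic networks.

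## References

[1] Aggarwal, V. (2026), *Sharp oracle-regret tradeoffs for projection-free online convex optimization.* arXiv:2610.00254.

[2] Fukushima, M. (1986), *A relaxed projection method for variational inequalities.* Mathematical Programming **35**, pp. 58-70.

[3] Garber, D. and Kretzu, B. (2022), *New projection-free algorithms for online convex optimization with adaptive regret guarantees.* arXiv:2202.04721.

[4] Goffin, J.-L. (1977), *On convergence rates of subgradient optimization methods.* Mathematical Programming **13**, pp. 329-347.

[5] Hazan, E. and Kale, S. (2010), *Extracting certainty from uncertainty: regret bounded by variation in costs.* Machine Learning **80**, pp. 165-188.

[6] Hazan, E. and Kale, S. (2012), *Projection-free online learning.* In: Proceedings of the 29th International Conference on Machine Learning.

[7] Hazan, E., Levy, K.Y. and Shalev-Shwartz, S. (2015), *Beyond convexity: stochastic quasi-convex optimization.* In: Advances in Neural Information Processing Systems **28**.

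[8] Jaggi, M. (2013), *Revisiting Frank-Wolfe: projection-free sparse convex optimization.* In: Proceedings of the 30th International Conference on Machine Learning.

[9] Lan, G. (2013), *The complexity of large-scale convex programming under a linear optimization oracle.* arXiv:1309.5550.

[10] Lan, G. and Zhou, Y. (2016), *Conditional gradient sliding for convex optimization.* SIAM Journal on Optimization **26**, pp. 1379-1409.

[11] Martínez-Rubio, D. (2025), *Smooth quasar-convex optimization with constraints.* arXiv:2510.01943.

[12] Migdalas, A. (1990), *A regularization of the Frank-Wolfe algorithm.* Report LiTH-MAT-R-90-10, Linköping Institute of Technology.

[13] Nemirovski, A.S. and Yudin, D.B. (1983). Problem Complexity and Method Efficiency in Optimization. John Wiley & Sons, New York, NY.

[14] Nesterov, Yu. (2024), *Primal subgradient methods with predefined step sizes.* Journal of Optimization Theory and Applications. Also arXiv:2311.13838.

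[15] Patriksson, M. (1992), *A unified description of iterative algorithms for traffic equilibria.* Report LiTH-MAT-R-91-35 (revised), Linköping Institute of Technology.

[16] Rector-Brooks, J., Wang, J.-K. and Mozafari, B. (2018), *Revisiting projection-free optimization for strongly convex constraint sets.* arXiv:1811.05831.

[17] Scheinberg, K. and Xiong, Z. (2026), *Function-free optimization via comparison oracles.* arXiv:2604.26867.

[18] Sinha, M. (2026), *Lower bounds for linear-oracle online learning.* arXiv:2609.38375.

[19] Thekumparampil, K.K., Jain, P., Netrapalli, P. and Oh, S. (2020), *Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method.* In: Advances in Neural Information Processing Systems **33**.

[20] Weibel, J., Gaillard, P., Koolen, W. and Taylor, A. (2026), *An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles.* arXiv:2610.37845.

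[21] Yang, Y., Pesavento, M., Luo, Z.-Q. and Ottersten, B. (2019), *Inexact block coordinate descent algorithms for nonsmooth nonconvex optimization.* arXiv:1905.04211.
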